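\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\X{\mathcal X}\def\Y{\mathcal Y}\def\Z{\mathcal Z}\def\HH{\mathcal H}
\def\U{\mathcal U}\def\V{\mathcal V}\def\W{\mathcal W}
\def\T{\mathcal T}\def\LL{\mathcal L}\def\F{\mathbb F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Possible Changes in Ritz Values and in Angles Between Subspaces:
Exact Linearization in Spaces of Sufficient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known bounds limit the change in Ritz values caused by a change in the trial subspace. We ask which changes actually occur. Write the Ritz values of a Hermitian operator with spectrum in $[0,1]$ on two $m$-dimensional subspaces as $\sin^2\alpha$ and $\sin^2\beta$, and let $\gamma$ be the principal angles between the subspaces. We prove that, in a real or complex space of dimension at least $2m$, the triple $(\alpha,\beta,\gamma)$ occurs for some such operator if and only if there are matrices $F$ and $G$ with singular values $\alpha$ and $\beta$ such that the singular values of $F-G$ do not exceed $\gamma$. The angles need not be small.

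This follows from a theorem on three subspaces of arbitrary dimensions. If the dimension of the space is at least the sum of their dimensions, then their principal angles obey exactly the constraints of the problem linearized at zero angles, together with the bound $\pi/2$. The assumption on the dimension cannot be weakened.

We also fix the operator and the first subspace. Any Ritz values allowed by interlacing are then attained on a second subspace with a sharp lower bound on the product of the $k$ largest cosines of the angles. This subspace may depend on $k$, but one subspace serves all $k$ if the old and new Ritz values do not cross.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 15A42, 15A29, 15A60, 65F15

\section{Introduction}
A perturbation bound is a necessary condition on the data. Even a sharp bound may admit many perturbations that never happen. For Ritz values and angles between subspaces we look for conditions that are also sufficient.

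Let $A$ be a Hermitian operator on a finite dimensional real or complex space $\HH$, with spectrum in an interval $[\lambda_-,\lambda_+]$, where $\lambda_-<\lambda_+$. Let $P_\X$ be the orthogonal projector onto a trial subspace $\X$. The Ritz values of $A$ on $\X$ are the eigenvalues $\Lambda(P_\X A|_\X)$. For two trial subspaces of the same dimension $m$, with principal angles $\Theta(\X,\Y)$, Knyazev and Argentati \cite{KA06} prove the weak majorization
\begin{equation}\label{KA}
|\Lambda(P_\X A|_\X)-\Lambda(P_\Y A|_\Y)|\prec_w(\lambda_+-\lambda_-)\sin\Theta(\X,\Y).
\end{equation}
Our question is: \emph{given the interval, which two vectors of Ritz values and which vector of angles can occur together?}

It is convenient to describe the Ritz values by the vector $\alpha\in[0,\pi/2]^m$ for which
\[
\Lambda(P_\X A|_\X)=\lambda_-+(\lambda_+-\lambda_-)\sin^2\alpha .
\]
We call its entries the \emph{Ritz angles} of $\X$. Let $\beta$ be the Ritz angles of $\Y$, and let $\gamma=\Theta(\X,\Y)$. For $m=1$, the bound \eqref{KA} reads $|\sin^2\alpha-\sin^2\beta|\le\sin\gamma$, whereas the exact condition is
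\begin{equation}\label{1D}
|\alpha-\beta|\le\gamma .
\end{equation}
For instance, $(0,\pi/4,\pi/6)$ satisfies the former and violates the latter.

Our main result, Theorem \ref{ritz}, extends \eqref{1D} to every $m$. Let $S(\cdot)$ denote singular values. If $\dim\HH\ge2m$, then $(\alpha,\beta,\gamma)$ occurs for some $A$, $\X$, $\Y$ if and only if
\[
S(F)=\alpha,\qquad S(G)=\beta,\qquad S(F-G)\le\gamma
\]
for some matrices $F$ and $G$. Thus, in terms of Ritz angles, rotating a trial subspace has exactly the same possible effects as perturbing a matrix additively. Every valid bound that involves only the interval, the Ritz values, and the angles is a consequence. Bounds that use interior eigenvalues of $A$, as in \cite{KA10,MSZ}, rely on more information and are not covered.

Following \cite{KA06}, we extend $A$ to an orthogonal projector, which turns the question into one about three subspaces. The angles between three lines in a three dimensional space are constrained only by the triangle inequalities, like the sides of a flat triangle. Three lines in a plane obey the additional constraint that their angles sum to at most $\pi$.

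For three subspaces of equal dimension $m$, Neretin \cite{Ner} and Qiu, Zhang, and Li \cite{QZL} prove the analog of the Lidskii inequality, and Zhang and Qiu \cite{ZQ} carry many more singular value inequalities over to angles. Neretin conjectures that the complete list is that of Horn and Klyachko; see also \cite[Sect.~5.2]{Kly}. For products of unitary matrices, however, the complete list also contains inhomogeneous inequalities \cite{AW,Bel}, of which the constraint for lines in a plane is the prototype.

Our second result, Theorem \ref{angles}, shows that nothing of this kind is needed, apart from the bound $\pi/2$, once $\dim\HH$ is at least the sum of the three dimensions. The dimensions may differ. In particular, Neretin's conjecture, understood in terms of the inequalities for singular values, holds exactly when $\dim\HH\ge3m$. Sufficiency is the main new point. We study the boundary of the set of possible angles by differentiation, an approach that goes back to Horn \cite{Horn}; for related work on Lagrangian subspaces see Falbel and Wentworth \cite{FW}. The new step, Lemma \ref{max}, excludes inhomogeneous boundaries by comparing symmetric and exterior squares.

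Finally, we fix both $A$ and $\X$. Fan and Pall \cite{FP} show that any vector allowed by interlacing consists of the Ritz values on some subspace $\Y$. Theorem \ref{fixed} shows how close to $\X$ this subspace can be chosen.

Section \ref{prelim} collects the tools. Section \ref{secangles} treats three subspaces, Section \ref{secritz} treats Ritz values, and Section \ref{secfixed} treats a fixed operator and trial subspace.

\section{Definitions and Preliminaries}\label{prelim}
The field $\F$ is $\mathbb R$ or $\mathbb C$. Vectors of eigenvalues, singular values, and angles are all in nonincreasing order, and $x^\downarrow$ is the nonincreasing rearrangement of $x$. Functions of vectors and inequalities between vectors are entrywise. We write $x\prec_w y$ if $\sum_{j\le k}x_j^\downarrow\le\sum_{j\le k}y_j^\downarrow$ for all $k$. Standard matrix inequalities can be found in \cite{Bha}.

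\subsection{Singular Values of a Difference}
Let $\mathcal S_p$ be the set of triples $(S(F),S(G),S(F-G))$, where $F$ and $G$ range over the $N\times p$ matrices.

\begin{theorem}[\cite{KLM1,KLM2}]\label{klm}
For $N>p$, the set $\mathcal S_p$ is a convex polyhedral cone that depends neither on $N$ nor on $\F$.
\end{theorem}

Indeed, Kapovich, Leeb, and Millson prove that the vector valued side lengths of triangles in the tangent space of a symmetric space of noncompact type form a convex polyhedral cone, which depends only on the spherical Coxeter complex. For $SO_0(p,N)$ and $SU(p,N)$ with $N>p$, the side lengths are singular values, and the complex is that of the signed permutations of $p$ coordinates. Explicit inequalities of Horn type for $\mathcal S_p$ are given in \cite{OS,Ful}.

For $1\le p\le q\le s$, let $\LL$ be the set of triples
\begin{equation}\label{L}
\alpha=S(F),\qquad \beta=S\bigl([\,G_1\ \ G_2\,]\bigr),\qquad
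\gamma=S\left(\begin{bmatrix}C\\ F-G_1\end{bmatrix}\right).
\end{equation}
Here $F$ and $G_1$ are $N\times p$, $G_2$ is $N\times(q-p)$, $C$ is $(s-q)\times p$, and $N\ge p+q$. Apply Cauchy interlacing and its converse \cite{FP} to the Gram matrices of the two bordered matrices. It follows that $(\alpha,\beta,\gamma)\in\LL$ if and only if there is $(\alpha,\beta',\gamma')\in\mathcal S_p$ with
\begin{equation}\label{interlace}
\beta_j\ge\beta_j'\ge\beta_{j+q-p},\qquad \gamma_j\ge\gamma_j'\ge\gamma_{j+s-q},\qquad j=1,\dots,p,
\end{equation}
where $\gamma_j=0$ for $j>p$. So $\LL$ is also a convex polyhedral cone independent of $N$ and $\F$. For $p=q=s$ it equals $\mathcal S_p$.

\subsection{Derivatives of Principal Angles}
If $\dim\U\le\dim\V$, the angles $\Theta(\U,\V)=\Theta(\V,\U)$ are defined by $\cos^2\Theta=\Lambda(P_\U P_\V|_\U)$, or equivalently by $\sin\Theta=S((I-P_\V)|_\U)$.

Consider an ordered pair $(\U,\V)$ whose angles $\theta_j$ are distinct and lie in $(0,\pi/2)$. The unit principal vectors $u_j\in\U$ and $v_j\in\V$ span mutually orthogonal \emph{principal planes}, which are invariant under both projectors. Write $v_j=u_j\cos\theta_j+u_j'\sin\theta_j$, where $u_j'\perp u_j$ is a unit vector, and put
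\[
J_j(\U,\V)=u_j'u_j^*-u_ju_j'^*.
\]
Then $J_j^3=-J_j$, $J_jJ_k=0$ for $j\ne k$, and $v_j=e^{\theta_jJ_j}u_j$. On the $j$th plane, the reflections $R_\U=2P_\U-I$ and $R_\V=2P_\V-I$ satisfy $R_\V R_\U=e^{2\theta_jJ_j}$.

The angles are smooth near such a pair. Replace the subspaces with $e^{tK_\U}\U$ and $e^{tK_\V}\V$, where $K_\U$ and $K_\V$ are skew-Hermitian. At $t=0$ the simple singular value $\cos\theta_j$ has derivative $\re u_j^*(K_\V-K_\U)v_j$. Hence
\begin{equation}\label{first}
\dot\theta_j=\tfrac12\re\tr J_j^*(K_\V-K_\U).
\end{equation}

\subsection{An Index for Three Unitary Matrices}
The following lemma is a form of the classical formula for the Maslov index, cf.\ \cite{CLM}. We include a short proof. Braces $\{\cdot\}$ denote the fractional part.

\begin{lemma}\label{index}
Let $\Phi,\Psi,\Gamma$ be complex Hermitian $r\times r$ matrices with no eigenvalues in $\pi\mathbb Z$, and let
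\begin{equation}\label{product}
e^{2i\Gamma}e^{2i\Phi}e^{2i\Psi}=I.
\end{equation}
Let $\nu$ be the sum of $\{-\phi/\pi\}$ over all $3r$ eigenvalues $\phi$ of these matrices. Then $\nu-r$ is the number of positive eigenvalues of $\cot\Phi+\cot\Psi$.
\end{lemma}

\begin{proof}
Put $K=\cot\Phi$ and $K'=\cot\Psi$. Since $e^{2i\Phi}=(K+iI)(K-iI)^{-1}$, and likewise for $\Psi$,
\[
e^{2i\Phi}e^{2i\Psi}-I=2i(K-iI)^{-1}(K+K')(K'-iI)^{-1}.
\]
So the unitary triples \eqref{product} without the eigenvalue $1$ correspond to the Hermitian pairs $(K,K')$ with $K+K'$ invertible. The number $\nu$ is a continuous function of the pair, and taking determinants in \eqref{product} shows that it is an integer.

The pairs with a given inertia of $K+K'$ form a connected set. It therefore suffices to consider diagonal $K=K'$ with entries $\pm1$. An entry $1$ contributes $\frac34+\frac34+\frac12=2$ to $\nu$, and an entry $-1$ contributes $\frac14+\frac14+\frac12=1$.
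\end{proof}

\section{Exact Linearization for Angles}\label{secangles}
In this section we show that the cone $\LL$, which describes infinitesimal angles, describes large angles as well.

\begin{theorem}\label{angles}
Let $1\le p\le q\le s$, and let $\HH$ be real or complex with $\dim\HH\ge p+q+s$. Let $\alpha,\gamma\in[0,\pi/2]^p$ and $\beta\in[0,\pi/2]^q$ be nonincreasing. Subspaces $\X,\Y,\Z$ of dimensions $p,q,s$ with
\[
\Theta(\X,\Z)=\alpha,\qquad\Theta(\Y,\Z)=\beta,\qquad\Theta(\X,\Y)=\gamma
\]
exist if and only if $(\alpha,\beta,\gamma)\in\LL$.
\end{theorem}

In particular, the triple with all entries $\pi/2$ lies in $\LL$. It requires mutually orthogonal subspaces, so the statement fails for every smaller $\dim\HH$.

Let $\T$ be the compact set of all triples $x=(\alpha,\beta,\gamma)$ that occur. The three subspaces span at most $p+q+s$ dimensions, so we may assume that $\dim\HH=p+q+s+1$. Let $\Omega$ be the open convex set of triples of strictly decreasing vectors with entries in $(0,\pi/2)$. A \emph{sign vector} is a nonzero vector $c=(a,b,g)$ with entries in $\{-1,0,1\}$, partitioned like $x$. We regard $c\cdot x$ as a function of the three subspaces, and first describe its stationary points.

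\begin{lemma}\label{stationary}
Let $(\X,\Y,\Z)$ have angles $x\in\Omega$.
\begin{enumerate}
\item[(i)] If the map from subspaces to angles is not a submersion at this triple, then $c\cdot x$ is stationary there for some sign vector $c$.
\item[(ii)] Let $c\cdot x$ be stationary for a sign vector $c=(a,b,g)$. Then the three projectors have a common invariant subspace $\W\cong\F^r\oplus\F^r$, $r\ge1$, which meets $\Z$, $\X$, and $\Y$ in the ranges of
\[
\begin{bmatrix}I\\0\end{bmatrix},\qquad
\begin{bmatrix}\cos\Phi\\ \sin\Phi\end{bmatrix},\qquad
\begin{bmatrix}\cos\Psi\\ -\sin\Psi\end{bmatrix}.
\]
Here $\Phi$ and $\Psi$ are Hermitian over $\F$, and \eqref{product} holds for a complex Hermitian $\Gamma$. The eigenvalues of $\Phi$, $\Psi$, and $\Gamma$ are the nonzero numbers among $a_j\alpha_j$, $b_j\beta_j$, and $g_j\gamma_j$, respectively. In particular, $c\cdot x=\pi d$ for an integer $d$.
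\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{first}, for any real vector $c=(a,b,g)$ the function $c\cdot x$ is stationary if and only if
\begin{equation}\label{J}
\sum a_jJ_j(\Z,\X)=\sum b_jJ_j(\Y,\Z)=\sum g_jJ_j(\X,\Y).
\end{equation}
Taking odd powers shows that \eqref{J} persists when an odd polynomial is applied to the entries of $c$. We may thus replace the entries with their signs, which proves (i).

For (ii), let $J$ be the operator in \eqref{J}, and let $\W$ be its range. For each of the three pairs, $\W$ is the sum of the principal planes with nonzero coefficients, so it is invariant under the projectors. The operator $J$ maps $\Z\cap\W$ isometrically onto $\Z^\perp\cap\W$. Identify $\Z\cap\W$ with $\F^r$, and identify $(u,v)$ with $u+Jv$.

If $z_j\in\Z\cap\W$ is a principal vector of the pair $(\Z,\X)$, its partner in $\X$ is $e^{a_j\alpha_jJ}z_j$. If it is a principal vector of $(\Y,\Z)$, its partner in $\Y$ is $e^{-b_j\beta_jJ}z_j$. This gives $\Phi$ and $\Psi$.

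The three factors in the identity $(R_\Y R_\X)(R_\X R_\Z)(R_\Z R_\Y)=I$ commute with $J$. Restrict them to the eigenspace of $J$ for the eigenvalue $i$, after complexifying if $\F=\mathbb R$. This eigenspace consists of the vectors $(u,-iu)$, and it contains one line from each principal plane in $\W$. The last two factors act on $u$ as $e^{2i\Phi}$ and $e^{2i\Psi}$. The first has eigenvalues $e^{2ig_j\gamma_j}$ with $g_j\neq0$. This is \eqref{product}, and taking determinants gives $c\cdot x\in\pi\mathbb Z$.
\end{proof}

The next lemma is the key step.

\begin{lemma}\label{max}
Let $c$ be a sign vector. Suppose that $c\cdot x$ has a local maximum, equal to $\pi d$, at a triple of subspaces with angles in $\Omega$. Then $d\le0$. If $\F=\mathbb C$, then $d=0$.
\end{lemma}

\begin{proof}
We use the notation of Lemma \ref{stationary}. The eigenvalues $\phi_j$ of $\Phi$ have distinct absolute values in $(0,\pi/2)$, so $0<|\phi_j+\phi_k|<\pi$ for all $j,k$. The same holds for $\Psi$ and $\Gamma$. Define $\nu_1$, $\nu_\wedge$, and $\nu_\vee$ by adding, over the three matrices, the respective sums
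\[
\sum_j\Bigl\{-\frac{\phi_j}\pi\Bigr\},\qquad
\sum_{j<k}\Bigl\{-\frac{\phi_j+\phi_k}\pi\Bigr\},\qquad
\sum_{j\le k}\Bigl\{-\frac{\phi_j+\phi_k}\pi\Bigr\}.
\]
If $\kappa$ of the $3r$ eigenvalues are positive, then $\nu_1=\kappa-d$ and $\nu_\vee-\nu_\wedge=\kappa-2d$. Therefore
\begin{equation}\label{d}
d=\nu_1+\nu_\wedge-\nu_\vee .
\end{equation}
Lemma \ref{index}, applied to the exterior and symmetric squares of \eqref{product}, gives
\begin{equation}\label{lower}
\nu_\wedge\ge r(r-1)/2,\qquad \nu_\vee\ge r(r+1)/2.
\end{equation}
We now perturb $\Z$ in two ways, keeping $\X$ and $\Y$ fixed. Coordinates below refer to an orthonormal eigenbasis of $\Phi$.

First, take unit vectors $e\perp\X+\Y+\Z$ and $u\in\Z\cap\W$. In $\Z$, replace $u$ with $u\cos t+e\sin t$, keeping its orthogonal complement. The compression of $P_\Z$ to $\X\cap\W$ becomes
\[
\cos^2\Phi-\sin^2t\,(\cos\Phi)uu^*(\cos\Phi).
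\]
So the signed angle $\phi_j$ changes by $\frac12t^2|u_j|^2\cot\phi_j+o(t^2)$. Treating $\Y$ in the same way, we find that $c\cdot x$ changes by $\frac12t^2u^*(\cot\Phi+\cot\Psi)u+o(t^2)$. Hence $\cot\Phi+\cot\Psi\le0$, and Lemma \ref{index} gives
\begin{equation}\label{nu1}
\nu_1=r.
\end{equation}

Second, let $E$ be a skew-Hermitian $r\times r$ matrix over $\F$. Apply to $\Z$ the unitary operator that equals $\exp\bigl(t\left[\begin{smallmatrix}0&E\\E&0\end{smallmatrix}\right]\bigr)$ on $\W$ and the identity on $\W^\perp$. Up to $O(t^3)$, the compression of $P_\Z$ to $\X\cap\W$ becomes
\[
\cos^2\Phi+t(\sin\Phi\,E\cos\Phi-\cos\Phi\,E\sin\Phi)+t^2(\cos\Phi\,E^2\cos\Phi-\sin\Phi\,E^2\sin\Phi).
\]
The coefficient of $t$ has entries $E_{jk}\sin(\phi_j-\phi_k)$, and
$\cos^2\phi_j-\cos^2\phi_k=-\sin(\phi_j+\phi_k)\sin(\phi_j-\phi_k)$.
By second order perturbation theory, the simple eigenvalue $\cos^2\phi_j$ changes, up to $O(t^3)$, by
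\[
-t^2\sum_k|E_{jk}|^2\Bigl(\cos2\phi_j+\frac{\sin(\phi_j-\phi_k)}{\sin(\phi_j+\phi_k)}\Bigr)
=-t^2\sin2\phi_j\sum_k|E_{jk}|^2\cot(\phi_j+\phi_k).
\]
Thus $\sum_j\phi_j$ changes by $t^2\tr\bigl(E^*(\cot\widehat\Phi)E\bigr)+O(t^3)$, where $\widehat\Phi$ is the operator $E\mapsto\Phi E+E\Phi$. The same formula holds for $\Psi$, since the cotangent is odd. Consequently
\begin{equation}\label{hat}
\cot\widehat\Phi+\cot\widehat\Psi\le0
\end{equation}
on the skew-Hermitian matrices over $\F$. Both operators preserve this real space, so \eqref{hat} holds on its complex span.

We apply Lemma \ref{index} on this span. The operator $e^{2i\widehat\Phi}e^{2i\widehat\Psi}$ maps $E$ to $UEU'$, where $U=e^{2i\Phi}e^{2i\Psi}$ and $U'=e^{2i\Psi}e^{2i\Phi}$. Both $U$ and $U'$ have the spectrum of $e^{-2i\Gamma}$.

If $\F=\mathbb R$, the span consists of the complex skew-symmetric matrices, and $U'=U^T$. This is the exterior square, so $\nu_\wedge=r(r-1)/2$. Now \eqref{d}, \eqref{lower}, and \eqref{nu1} give $d\le0$.

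If $\F=\mathbb C$, the span consists of all matrices, and the eigenvalue sums run over all ordered pairs $(j,k)$. So $\nu_\wedge+\nu_\vee=r^2$. Both inequalities in \eqref{lower} are then equalities, and $d=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{angles}]
We proceed in three steps. First we show that $\T$ is a union of polytopes, then we follow rays from the origin, and finally we compute $\T$ near the origin.

\emph{Step 1.} A \emph{wall} is a hyperplane $c\cdot x=\pi d$, where $c$ is a sign vector and $d$ is an integer. Finitely many walls meet $\Omega$, and they cut it into open \emph{cells}. By Lemma \ref{stationary}, the intersection of $\T$ with a cell is open. It is also closed in the cell. So each cell is contained in $\T$ or disjoint from it.

We claim that $\T$ is the closure of the union of the cells it contains. Consider
\[
f(x)=\prod_j\cos^2x_j\prod_c\sin^2(c\cdot x),
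\]
where $c$ runs over all sign vectors. On $\overline\Omega$, this function is nonzero exactly on the cells. It is a trigonometric polynomial that is even and $\pi$-periodic in each variable, and symmetric in each of $\alpha,\beta,\gamma$. Hence it is a polynomial in the traces of powers of $P_\X P_\Z$, $P_\Y P_\Z$, and $P_\X P_\Y$. In particular, it is real analytic on the connected manifold of triples of subspaces.

It is not identically zero there. To see this, take an orthogonal sum of $p$ triples of lines in three dimensions, $q-p$ pairs of lines in two dimensions assigned to $\Y$ and $\Z$, and $s-q$ lines assigned to $\Z$. All $2p+q$ angles can then be varied independently near $\pi/3$. Therefore $f\ne0$ on a dense set of triples, which proves the claim.

\emph{Step 2.} Call a point of a cell \emph{generic} if the ray from the origin through it avoids, within $\Omega$, the intersections of distinct walls. Generic points are dense in every cell, and hence in $\T$. Such a ray crosses the walls one at a time, and within $\Omega$ it meets no wall with $d=0$.

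Suppose that at a crossing point $y$ exactly one of the two adjacent cells lies in $\T$. Choose the sign of $(c,d)$ so that, near $y$, the set $\T$ is the half-space $c\cdot x\le\pi d$. Any triple of subspaces with angles $y$ is a local maximum of $c\cdot x$. Since $d\ne0$, Lemma \ref{max} shows that $\F=\mathbb R$ and $d<0$. Then $c\cdot x$ decreases along the ray, so the ray enters $\T$ at $y$.

We conclude that a generic ray, followed outward within $\Omega$, never leaves $\T$. If $\F=\mathbb C$, it never enters $\T$ either.

\emph{Step 3.} Write $\HH=\F^p\oplus\F^{q-p}\oplus\F^{s-q}\oplus\F^N$. Let $\Z$ be the sum of the first three terms, and let $\X$ and $\Y$ be the ranges of
\begin{equation}\label{graphs}
\begin{bmatrix}I\\0\\tC\\tF\end{bmatrix}\qquad\text{and}\qquad
\begin{bmatrix}I&0\\0&I\\0&0\\tG_1&tG_2\end{bmatrix}.
\end{equation}
By the formula for the sines, the angles equal $t$ times the triple \eqref{L}, up to $O(t^2)$, uniformly for bounded matrices.

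Conversely, every triple of subspaces with angles $O(t)$ has this form, with bounded matrices, for small $t$. Indeed, put $\Y_0=P_\Z\Y$ and $\X_0=P_{\Y_0}\X$, and use the decomposition
\[
\HH=\X_0\oplus(\Y_0\ominus\X_0)\oplus(\Z\ominus\Y_0)\oplus\Z^\perp .
\]
The zero blocks in \eqref{graphs} vanish by construction. The blocks containing $t$ are $O(t)$, because all unit vectors of $\X$ and $\Y$ lie within $O(t)$ of $\Y_0$.

Now let $x\in\LL\cap\overline\Omega$. By \eqref{graphs} there are $x_t\in\T$ with $x_t/t\to x$ as $t\to0+$, and we may take them generic. Fix $0<\sigma<1$. For small $t$, the point $\sigma x_t/t$ lies in $\Omega$, farther out on the same ray. By Step 2 it lies in $\T$. Letting $t\to0$ and then $\sigma\to1$ gives $x\in\T$.

For the reverse inclusion, first let $\F=\mathbb C$, and let $x\in\T$ be generic. By Step 2, $tx\in\T$ for $0<t\le1$. Put the corresponding subspaces in the form \eqref{graphs}, and pass to a convergent subsequence of the matrices as $t\to0$. This gives $x\in\LL$, and $\T\subset\LL$ follows by taking closures. If $\F=\mathbb R$, we complexify the subspaces and recall that $\LL$ does not depend on the field.
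\end{proof}

\section{Possible Changes in Ritz Values}\label{secritz}
We can now answer the question from the Introduction. For a square matrix $C$, put $\re C=(C+C^*)/2$.

\begin{theorem}\label{ritz}
Let $\HH$ be real or complex with $\dim\HH\ge2m$, let $\lambda_-<\lambda_+$, and let $\alpha,\beta,\gamma\in[0,\pi/2]^m$ be nonincreasing. The following statements are equivalent.
\begin{enumerate}
\item[(a)] There are a Hermitian operator $A$ on $\HH$ with spectrum in $[\lambda_-,\lambda_+]$ and $m$-dimensional subspaces $\X$ and $\Y$ with Ritz angles $\alpha$ and $\beta$ such that $\Theta(\X,\Y)=\gamma$.
\item[(b)] There are $2m\times m$ matrices $F$ and $G$ with $S(F)=\alpha$, $S(G)=\beta$, and $S(F-G)\le\gamma$.
\item[(c)] There are $m\times m$ matrices $H=H^*$ and $C$ with $\Lambda(H)=\alpha$, $\Lambda(H+\re C)=\beta$, and $S(C)\le\gamma$.
\end{enumerate}
The matrices in {\rm(b)} and {\rm(c)} may be taken over either field.
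\end{theorem}

\begin{proof}
By a shift and a scaling we may assume that $[\lambda_-,\lambda_+]=[0,1]$.

Suppose that (a) holds. Compress $A$ to a $2m$-dimensional subspace containing $\X+\Y$, and keep the name $A$ for the result. As in \cite{KA06}, form
\[
\hat A=\begin{bmatrix}A&\sqrt{A(I-A)}\\ \sqrt{A(I-A)}&I-A\end{bmatrix}.
\]
This is an orthogonal projector of rank $2m$ in dimension $4m$, with the same Ritz values on $\X$ and $\Y$ as $A$. For $\Z=\ker\hat A$ we thus have $\Theta(\X,\Z)=\alpha$ and $\Theta(\Y,\Z)=\beta$. Theorem \ref{angles} and \eqref{interlace}, with $p=q=m$ and $s=2m$, give (b).

Conversely, (b) and Theorem \ref{angles} produce such $\X,\Y,\Z$ in dimension $4m$. Compress $I-P_\Z$ to a $2m$-dimensional subspace containing $\X+\Y$, embed that subspace in $\HH$, and extend the operator by zero. This gives (a).

To compare (b) and (c), let $\mathcal K$ be the closed cone of all triples satisfying (b), with no upper bound on the entries. Replacing $A$ with $I-A$ in (a) replaces the Ritz angles with their complements to $\pi/2$. By homogeneity, if a triple lies in $\mathcal K$ and $u>0$ is at least as large as all its entries, then
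$((u-\alpha)^\downarrow,(u-\beta)^\downarrow,\gamma)\in\mathcal K$.
Applying this first with a large $u$ and then with $u+t$, we obtain, for real $t$,
\begin{equation}\label{shift}
(\alpha,\beta,\gamma)\in\mathcal K,\quad \alpha+t\ge0,\quad\beta+t\ge0
\quad\Longrightarrow\quad(\alpha+t,\beta+t,\gamma)\in\mathcal K .
\end{equation}

For large $t$, Hermitian $H$, and bounded $C$ and $C'$, consider
\[
F=\begin{bmatrix}tI+H\\0\end{bmatrix},\qquad G=F+\begin{bmatrix}C\\C'\end{bmatrix}.
\]
Then $G^*G=t^2I+2t(H+\re C)+O(1)$, so
\begin{equation}\label{large}
S(F)=t+\Lambda(H),\qquad S(G)=t+\Lambda(H+\re C)+O(1/t).
\end{equation}

If (b) holds, \eqref{shift} provides matrices for the triple $(\alpha+t,\beta+t,\gamma)$. The singular value decomposition of $F$ brings them to the form above, with $H=\diag\alpha$ and $S(C)\le S(F-G)\le\gamma$. A limit point of $C$ as $t\to\infty$ gives (c).

If (c) holds, take $C'=0$ and fix $\varepsilon>0$. By \eqref{large} and \eqref{shift}, we have $(\alpha+\varepsilon,\beta+\varepsilon+O(1/t),\gamma)\in\mathcal K$ for large $t$. Since $\mathcal K$ is closed, (b) follows.
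\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{ritz}, the triples satisfying {\rm(a)} form a convex polytope, the same for real and complex spaces. As long as all entries stay in $[0,\pi/2]$, this polytope is preserved by multiplying all three vectors by a positive number, and by adding one constant to all entries of $\alpha$ and $\beta$.
\end{corollary}

\begin{proof}
Combine (b) with Theorem \ref{klm} and \eqref{shift}.
\end{proof}

\begin{remark}
The proof realizes every possible triple with one operator in dimension $4m$, which has the eigenvalues $\lambda_-$ and $\lambda_+$ with multiplicity $2m$ each. So (b) is also the exact condition for any \emph{fixed} $A$ whose extreme eigenvalues are $\lambda_-$ and $\lambda_+$, each of multiplicity at least $2m$. For other fixed operators we claim only necessity.
\end{remark}

Condition (b) implies $|\alpha-\beta|\prec_w\gamma$. Already for $m=2$ this majorization is not sufficient.

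\begin{corollary}
For $m=2$, the statements of Theorem \ref{ritz} hold if and only if
\[
|\alpha-\beta|\prec_w\gamma,\qquad \alpha_2-\beta_1\le\gamma_2,\qquad\beta_2-\alpha_1\le\gamma_2 .
\]
\end{corollary}

\begin{proof}
Necessity follows from (b) by the inequalities of Mirsky and Weyl. For sufficiency we verify (c), assuming by symmetry that $\beta_1+\beta_2\ge\alpha_1+\alpha_2$. Put $H=\diag\alpha$ and $K=\diag\beta$. The eigenvalues $d_1\ge d_2$ of $K-H$ satisfy $|d_2|\le d_1\le\gamma_1$.

If $|d_2|\le\gamma_2$, take $C=K-H$.

If $d_2>\gamma_2$, conjugate $K$ by a rotation until $d_2=\gamma_2$. This is possible because a quarter turn gives $d_2=\beta_2-\alpha_1$. The trace is unchanged, so $d_1\le\gamma_1$, and we again take $C=K-H$.

If $d_2<-\gamma_2$, obtain $C$ by adding a growing real skew-symmetric matrix to $K-H$. While $\det C\le0$, the singular values of $C$ have the constant sum $d_1-d_2\le\gamma_1+\gamma_2$, and the smaller one decreases to zero. Stop when it equals $\gamma_2$.
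\end{proof}

\section{Prescribed Changes for a Fixed Operator and Trial Subspace}\label{secfixed}
We now ask which changes are available from a given starting point. Let $A$ be Hermitian with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $\X$ have dimension $m<n$ and Ritz values $\mu$. Let $\eta$ be any nonincreasing vector that satisfies the interlacing conditions $\lambda_i\ge\eta_i\ge\lambda_{i+n-m}$. Put
\[
\rho_i=\frac{\lambda_i-\eta_i}{\lambda_i-\mu_i}\quad\text{if }\eta_i>\mu_i,\qquad\quad
\rho_i=\frac{\eta_i-\lambda_{i+n-m}}{\mu_i-\lambda_{i+n-m}}\quad\text{if }\eta_i<\mu_i,
\]
and $\rho_i=1$ if $\eta_i=\mu_i$. Thus $\rho_i$ is the unused fraction of the room that interlacing leaves to the $i$th Ritz value in the direction of its change.

\begin{theorem}\label{fixed}
For each $k=1,\dots,m$ there is a subspace $\Y$ with Ritz values $\eta$ such that
\begin{equation}\label{logmaj}
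\prod_{j=1}^k\bigl(\cos^2\Theta(\X,\Y)\bigr)_j^\downarrow\ \ge\ \prod_{j=1}^k\rho_j^\downarrow .
\end{equation}
Suppose in addition that $\mu$ and $\eta$ do not cross, that is, $\eta_{i+1}\le\mu_i$ and $\mu_{i+1}\le\eta_i$ for all $i<m$. Then one subspace $\Y$ serves all $k$, and it satisfies $\rho\prec_w\cos^2\Theta(\X,\Y)$.
\end{theorem}

The bounds are sharp. If $n=2m$ and $A=I-P_\X$, then $\cos^2\Theta(\X,\Y)=\rho$ for every $\Y$ with Ritz values $\eta$. In this example the angles are of the order of the square root of the change, the rate that Chen and Li \cite{CL} obtain for the Schur--Horn problem.

We move one Ritz value at a time, using the classical description of Ritz values on hyperplanes by partial fractions, cf.\ \cite{FP}.

\begin{lemma}\label{step}
Let $a$ be a Ritz value on a subspace $\U$, exceeded by at most $i-1$ Ritz values. Let $a<b\le\lambda_i$, and put $\varrho=(\lambda_i-b)/(\lambda_i-a)$. There is a unit vector $w\perp\U$ with the following property. For every operator $M\ge0$ on $\V=\U+\F w$, there is a unit vector $v\in\V$ such that $v^*Mv\ge\varrho\,w^*Mw$ and the Ritz values on $\V\cap v^\perp$ are those on $\U$, with one copy of $a$ replaced by $b$.
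\end{lemma}

\begin{proof}
Let $u_j$ be orthonormal Ritz vectors in $\U$, with Ritz values $\tau_j$ and residuals $r_j=(A-\tau_jI)u_j\perp\U$. Let $\chi_\U$ be the monic polynomial with roots $\tau_j$, and use the same notation for other subspaces. For a unit vector $w\perp\U$,
\[
g_w(t):=\frac{\chi_\V(t)}{\chi_\U(t)}=t-w^*Aw-\sum_j\frac{|r_j^*w|^2}{t-\tau_j}.
\]
This function increases strictly between its poles. We first find $w$ for which it is finite and negative on $(a,\lambda_i)$.

Take $z<\lambda_i$ larger than every $\tau_j$ that is below $\lambda_i$. In the span of the first $i$ eigenvectors of $A$, choose $x\ne0$ such that $x\perp r_j$ when $a<\tau_j<z$, and $x\perp(A-zI)u_j$ when $\tau_j>z$. These are at most $i-1$ conditions. Write $x=x_0+\sum y_ju_j$ with $x_0\perp\U$, and put $\sigma_j=r_j^*x_0$. Then
\begin{align*}
0<x^*(A-zI)x&=x_0^*(A-zI)x_0+\sum_j\bigl((\tau_j-z)|y_j|^2+2\re\bar y_j\sigma_j\bigr)\\
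&\le x_0^*(A-zI)x_0+\sum_j\frac{|\sigma_j|^2}{z-\tau_j}.
\end{align*}
For $\tau_j<z$ we have completed the square, and for $\tau_j>z$ we have used $y_j=\sigma_j/(z-\tau_j)$. Hence $x_0\ne0$. For $w=x_0/\|x_0\|$, the function $g_w$ has no pole in $(a,\lambda_i)$, and $g_w(z)<0$. A limit point of these vectors as $z\to\lambda_i$ has $g_w\le0$ on $(a,\lambda_i)$, and strict monotonicity gives $g_w<0$ there.

Fix this $w$. Let $\omega_j$ be the Ritz values on $\V$, and use coordinates in an orthonormal Ritz basis of $\V$. Every unit vector $v\in\V$ satisfies
\[
\frac{\chi_{\V\cap v^\perp}(t)}{\chi_\V(t)}=\sum_j\frac{|v_j|^2}{t-\omega_j}.
\]
For $v=w$ this function is $f=1/g_w$. It has no pole in $[a,\lambda_i)$, and $f(a)\le0$. Therefore
\[
f(t)\,\frac{t-b}{t-a}=\sum_{w_j\ne0}\frac{\omega_j-b}{\omega_j-a}\,\frac{|w_j|^2}{t-\omega_j}+\frac{(a-b)f(a)}{t-a}.
\]
Each ratio $(\omega_j-b)/(\omega_j-a)$ here is at least $\varrho$, because $\omega_j\notin[a,\lambda_i)$. If $f(a)\ne0$, then $\chi_\U(a)=0$ forces $a$ to be one of the $\omega_j$, with $w_j=0$. So the right side equals $\sum h_j/(t-\omega_j)$ with $h_j\ge\varrho|w_j|^2$. Letting $t\to\infty$ shows that $\sum h_j=1$.

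Any $v$ with $|v_j|^2=h_j$ now gives the required Ritz values. Choose the signs or phases of its coordinates so that
\[
v^*Mw=\sum_j|v_j|\,|(Mw)_j|\ge\sqrt\varrho\;w^*Mw .
\]
The Cauchy--Schwarz inequality then gives $v^*Mv\ge\varrho\,w^*Mw$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
Let $D_l(\U)$ be the product of the $l$ largest eigenvalues of $P_\X P_\U|_\X$. A step from $\U$ to $\U'=\V\cap v^\perp$ as in Lemma \ref{step} has two properties.
\begin{enumerate}
\item[(i)] For any one $l$, we can choose $v$ so that $D_l(\U')\ge\varrho D_l(\U)$.
\item[(ii)] For every choice of $v$ and every $l\ge2$, we have $D_{l-1}(\U')\ge D_l(\U)$.
\end{enumerate}
Property (ii) follows from $P_{\U'}\ge P_\U-vv^*$ by Weyl's inequality, since all the eigenvalues lie in $[0,1]$.

For (i), let the columns of $Q$ be orthonormal eigenvectors for the $l$ eigenvalues in $D_l(\U)$, and put $B=Q^*P_\V Q$. By interlacing,
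\[
D_l(\U')\ge\det(B-Q^*vv^*Q)=v^*\bigl((\det B)I-Q(\operatorname{adj}B)Q^*\bigr)v
\]
for all unit $v\in\V$, with equality at $v=w$. The determinant is nonnegative, so this quadratic form defines an operator $M\ge0$ on $\V$. Lemma \ref{step} now gives (i).

Starting from $\X$, replace $\mu_i$ with $\eta_i$, one index at a time. First treat the indices with $\eta_i>\mu_i$ in increasing order. When $i$ is treated, at most $i-1$ current Ritz values exceed $\mu_i$, so the lemma applies with $\varrho=\rho_i$. Then treat the indices with $\eta_i<\mu_i$ in decreasing order. At most $m-i$ current values lie below $\mu_i$, so the lemma applies to $-A$, again with $\varrho=\rho_i$. For the remaining indices take $\U'=\U$, which also satisfies (i) and (ii).

Initially $l=m$ and $D_m(\X)=1$. At the $m-k$ steps with the smallest $\rho_i$, use (ii) and decrease $l$ by one. At the other $k$ steps, use (i) with the current $l$. This proves \eqref{logmaj}.

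If $\mu$ and $\eta$ do not cross, the two counts above hold for any order of the steps. Take the steps in order of nonincreasing $\rho_i$, always choosing $v$ by (i) with $l=m$. For each $k$, after $k$ steps we have $D_m\ge\rho_1^\downarrow\cdots\rho_k^\downarrow$. Applying (ii) to the remaining $m-k$ steps gives \eqref{logmaj} for the final subspace. These $m$ inequalities for products imply the weak majorization.
\end{proof}

\section*{Conclusions}
If only an interval containing the spectrum is known, and the space has dimension at least $2m$, then the possible changes in Ritz angles are exactly those of an additive matrix perturbation. The reason is that three subspaces with enough room obey no constraints on their angles beyond the linearized ones and the bound $\pi/2$. For a fixed operator and starting subspace, we obtain sharp bounds on the rotation needed to reach prescribed Ritz values.

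Two questions remain unanswered here. We do not describe the possible triples when the whole spectrum of $A$ is prescribed arbitrarily. We also do not know whether one subspace can satisfy \eqref{logmaj} for all $k$ when the Ritz values cross.

\begin{thebibliography}{99}
\bibitem{AW} S. Agnihotri and C. Woodward, Eigenvalues of products of unitary matrices and quantum Schubert calculus, \emph{Math. Res. Lett.}, 5 (1998), 817--836.
\bibitem{Bel} P. Belkale, Local systems on $\mathbb P^1-S$ for $S$ a finite set, \emph{Compositio Math.}, 129 (2001), 67--86.
\bibitem{Bha} R. Bhatia, \emph{Matrix Analysis}, Springer, New York, 1997.
\bibitem{CLM} S. E. Cappell, R. Lee, and E. Y. Miller, On the Maslov index, \emph{Comm. Pure Appl. Math.}, 47 (1994), 121--186.
\bibitem{CL} H. Chen and Y. Li, On the continuity of Schur--Horn mapping, arXiv:2407.00701.
\bibitem{FW} E. Falbel and R. A. Wentworth, Eigenvalues of products of unitary matrices and Lagrangian involutions, \emph{Topology}, 45 (2006), 65--99.
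\bibitem{FP} K. Fan and G. Pall, Imbedding conditions for Hermitian and normal matrices, \emph{Canad. J. Math.}, 9 (1957), 298--304.
\bibitem{Ful} W. Fulton, Eigenvalues, invariant factors, highest weights, and Schubert calculus, \emph{Bull. Amer. Math. Soc.}, 37 (2000), 209--249.
\bibitem{Horn} A. Horn, Eigenvalues of sums of Hermitian matrices, \emph{Pacific J. Math.}, 12 (1962), 225--241.
\bibitem{KLM1} M. Kapovich, B. Leeb, and J. J. Millson, Convex functions on symmetric spaces, side lengths of polygons and the stability inequalities for weighted configurations at infinity, \emph{J. Differential Geom.}, 81 (2009), 297--354.
\bibitem{KLM2} M. Kapovich, B. Leeb, and J. J. Millson, Polygons in buildings and their refined side lengths, \emph{Geom. Funct. Anal.}, 19 (2009), 1081--1100.
\bibitem{Kly} A. Klyachko, Vector bundles, linear representations, and spectral problems, in \emph{Proc. International Congress of Mathematicians}, Beijing, 2002; arXiv:math/0304325.
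\bibitem{KA06} A. V. Knyazev and M. E. Argentati, Majorization for changes in angles between subspaces, Ritz values, and graph Laplacian spectra, \emph{SIAM J. Matrix Anal. Appl.}, 29 (2006), 15--32.
\bibitem{KA10} A. V. Knyazev and M. E. Argentati, Rayleigh--Ritz majorization error bounds with applications to FEM, \emph{SIAM J. Matrix Anal. Appl.}, 31 (2010), 1521--1537.
\bibitem{MSZ} P. Massey, D. Stojanoff, and S. Z\'arate, Absolute variation of Ritz values, principal angles and spectral spread, arXiv:2012.09018.
\bibitem{Ner} Yu. A. Neretin, On Jordan angles and triangle inequality in Grassmannian, arXiv:math/0005059.
\bibitem{OS} L. O'Shea and R. Sjamaar, Moment maps and Riemannian symmetric pairs, \emph{Math. Ann.}, 317 (2000), 415--457.
\bibitem{QZL} L. Qiu, Y. Zhang, and C.-K. Li, Unitarily invariant metrics on the Grassmann space, \emph{SIAM J. Matrix Anal. Appl.}, 27 (2005), 507--531.
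\bibitem{ZQ} Y. Zhang and L. Qiu, From subadditive inequalities of singular values to triangle inequalities of canonical angles, \emph{SIAM J. Matrix Anal. Appl.}, 31 (2010), 1606--1620.
\end{thebibliography}

\end{document}
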